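# The Loss Weighting Sets a Sharp Real-Data Threshold for Self-Consuming Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies diffusion models that are repeatedly retrained on mixtures of real data and their own samples. Existing guarantees require the score network to fit every mixture that the loop produces, and conclude that any fixed fraction of real data controls the total variation (TV) error. We assume only that the network, which is linear in its trainable parameters, can represent the score of the real data. The outcome is then decided by the time weighting of the loss. For the weighting $\mathrm{SNR}^{-a}$ with $0\le a<1$ and reverse-SDE sampling, the worst-case growth factor of the error per generation is exactly $1/(1-a^2)$. The critical fraction of real data is therefore exactly $a^2$. Above it, every such model keeps TV error $\widetilde O(n^{-1/2})$ with $n$ samples per generation. Below it, some models reach constant error within $O(\log n)$ generations. The threshold is $1/4$ for the flow-matching weighting. For noise prediction with uniformly sampled diffusion times, no fraction below one is safe, even for a one-hidden-layer ReLU network and one-dimensional Gaussian data. The main tool is a sharp, dimension-free weighted inequality for the Gaussian channel.

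## 1. Introduction

Generated content now enters the datasets on which later generative models are trained. Each model in such a self-consuming loop inherits the errors of its predecessors. The usual remedy is to keep some real data in every training set, which raises the question of how much is needed.

Fu et al. (2024) addressed this question for diffusion models with a random-feature score network and a bounded loss weighting. They bound the error of one generation and add these errors along the loop. In their bounds, a fully synthetic loop loses accuracy linearly in the number $i$ of generations, so that about $i^4$ samples per generation suffice. A real fraction $\alpha>0$ limits the accumulation to a factor $1/\alpha$.

Their hypotheses concern every training distribution, including those created by the loop, and their final bound omits the error of approximating these distributions. However, a score network need not be able to represent the score of its own output. The error that it makes on synthetic data can then be proportional to the drift already present, and can point in the same direction.

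We determine what remains true when representability is assumed for the real data alone. Our contributions are as follows.

1. For a class of weightings that includes $\mathrm{SNR}^{-a}$, we prove that the growth factor per generation is at most $1/(1-a^2)$ for all data distributions, dimensions and features. We construct models that approach this value.

2. We derive finite-sample TV bounds for general data cycles. The critical real fraction is $a^2$. For $a>0$, fully synthetic loops can require exponentially many samples, and the error of the balanced cycle can grow polynomially, with optimal exponent $a^2/(1-a^2)$.

3. We exhibit the collapse in the architecture and training schedule of Fu et al., with standard Gaussian data in dimension one.

## 2. Related Work

Shumailov et al. (2024) and Alemohammad et al. (2023) documented collapse under recursive training. Bertrand et al. (2024) proved local stability for likelihood-based models by linearizing the retraining map, an approach that we also take. Barzilai and Shamir (2025) proved consistency of iterated maximum likelihood under regularity conditions, and gave counterexamples without them. Kanabar and Gastpar (2025) obtained minimax bounds for discrete distributions. Wang et al. (2026) proved convergence under data accumulation at every positive real fraction, assuming a uniform learning rate over a convex class of distributions.

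For diffusion models, the closest work after Fu et al. is Khelifa et al. (2026a). They give upper and lower bounds on the accumulated divergence in terms of the score errors of the individual generations. Their lower bound projects the Girsanov martingale onto the generated sample, and we use the same projection. Khelifa et al. (2026b) characterize the drift caused by truncating the sampler. Giapitzakis et al. (2026) study error amplification within a single sampling run. We know of no earlier result that determines the necessary real fraction from the loss weighting.

Our instability comes from an oblique projection, as does the divergence of off-policy temporal-difference learning (Tsitsiklis and Van Roy, 1997; Scherrer, 2010). Our main inequality is related to the comparisons of estimation errors across noise levels in Guo et al. (2011). Its proof follows the pattern of the equivalence between the $J$- and $K$-methods of interpolation (Bergh and Löfström, 1976), with an added causality constraint.

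## 3. Background

### 3.1. Self-Consuming Loops and Data Cycles

We use the loop of Fu et al. Let $p_0$ be the real distribution. For $i\ge0$, the model $p_{\theta_{i+1}}$ is trained from scratch on $n_i$ fresh independent samples from

$$p_i=\alpha_ip_0+\sum_{k=1}^i\beta_i^kp_{\theta_k},$$

where the coefficients are nonnegative and sum to one. This is the **general data cycle**. We consider three special cases, each with $n_i=n$.

**Real fraction $\alpha$.** Here $p_i=\alpha p_0+(1-\alpha)p_{\theta_i}$ for $i\ge1$.

**Full synthetic data cycle.** This is the case $\alpha=0$.

**Balanced data cycle.** Here $p_i=(p_0+p_{\theta_1}+\dots+p_{\theta_i})/(i+1)$.

### 3.2. Diffusion Models

**Forward process.** Let $dX_t=-X_t\,dt+\sqrt2\,dW_t$ on $[0,T]$, with $X_0\sim p_0$ on $\mathbb R^d$. Given $X_0$, the variable $X_t$ has the law of $e^{-t}(X_0+\sqrt{r_t}Z)$, where $Z$ is standard normal and

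$$r_t=e^{2t}-1=1/\mathrm{SNR}(t).$$

Write $\sigma_t^2=1-e^{-2t}$. Let $p_{t|0}$ be the transition density, $p_{0,t}$ the density of $X_t$, and $s^\star(\cdot,t)=\nabla\log p_{0,t}$ the real score.

**Score networks.** A *realizable model* consists of a distribution $p_0$ with $\mathbb Ee^{c|X_0|^2}<\infty$ for some $c>0$, together with a family

$$s_\theta=s^\star+\sum_{j=1}^m\theta^j\phi_j,\qquad\theta\in\mathbb R^m.$$

The features $\phi_j:\mathbb R^d\times(0,T]\to\mathbb R^d$ are measurable and linearly independent modulo null sets. They are Lipschitz in $x$ uniformly in $t$, and $\phi_j(0,\cdot)$ is bounded. A ReLU random-feature network with a bounded time embedding has this form whenever it can represent $s^\star$, after a shift of its parameters.

**Training.** A *weighting* is a bounded continuous function $\lambda:(0,T]\to(0,\infty)$. Up to normalization and a term free of $\theta$, the denoising loss of a data point $x$ is

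$$2\int_0^T\lambda(t)\,\mathbb E\Big[|s_\theta-\nabla\log p_{t|0}|^2-|s^\star-\nabla\log p_{t|0}|^2\,\Big|\,X_0=x\Big]dt=\theta^\top h(x)\theta-2\theta^\top b(x).\tag{1}$$

This identity defines the symmetric matrix $h$ and the vector $b$. Training returns any $\theta_{i+1}$ within $1/n_i$ of the minimizer of the empirical loss.

**Sampling.** The distribution $p_\theta$ is the law at time $T$ of

$$dY_\tau=\big(Y_\tau+2s_\theta(Y_\tau,T-\tau)\big)d\tau+\sqrt2\,d\bar W_\tau,\qquad Y_0\sim p_{0,T}.\tag{2}$$

There is no prior mismatch, truncation or discretization, so $\theta=0$ generates exactly $p_0$. If the minimizer is not unique or (2) has no limit, any convention may be used. These cases do not occur on the events in our proofs.

**Definition 3.1 (Gain).** Let $G$ be the Jacobian at $0$ of the map that sends $\theta$ to the minimizer of the population loss under $p_\theta$. It exists by Lemma A.2. The *gain* $\gamma$ of the model is the spectral radius of $G$.

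**Definition 3.2 (Exponent of a weighting).** For $0\le a<1$, let $\mathcal W_a$ be the set of nondecreasing weightings $\lambda$ for which $\lambda(t)/r_t^a$ is nonincreasing. A weighting $\lambda$ has *exponent* $a$ if $\lambda(t)/r_t^a$ has a positive finite limit as $t\downarrow0$, and

$$1/\lambda=1/\lambda_1+\lambda_2\qquad\text{for some }\lambda_1\in\mathcal W_a,\ \lambda_2\in\mathcal W_a\cup\{0\}.$$

Examples are $r_t^a$, $\sigma_t^{2a}$ and $r_t^a/(1+r_t^{2a})$.

## 4. Theoretical Results for Realizable Diffusion Models

The positive constants $c,C$ may depend on the model, on $\lambda$ and $T$, and on the fixed parameters $\alpha,\bar\gamma,\eta$ below. They never depend on sample sizes, the generation or the confidence level.

### 4.1. General Data Cycle: The Optimal Amplification Factor

**Theorem 4.1.** *Let $\lambda$ have exponent $a\in[0,1)$. The supremum of the gain over all realizable models in all dimensions is*

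$$\gamma_a=\frac1{1-a^2}.$$

*It is approached by models in which $p_0$ has a smooth compactly supported density, there is a single smooth compactly supported feature, and $G>0$.*

**Proof sketch of Theorem 4.1.** A relative perturbation $f$ of $p_0$ changes the scores and the terminal law by $Jf$, where $J$ is an isometry. To first order, the sampler acts as $J^*$. Sampling and then recomputing the scores therefore applies the orthogonal projection $P=JJ^*$. Training applies a projection onto the features that is orthogonal in a different norm, the $\lambda$-weighted one. We prove that

$$\|Pv\|_\lambda\le K\|v\|_\lambda,\qquad K=\frac{1+a^2}{1-a^2},\tag{3}$$

which bounds the gain by $(1+K)/2=\gamma_a$. The proof of (3) builds an estimator at each noise level by filtering the posterior means from higher noise levels. For the lower bound, the data encode the increments of a Brownian path so that they become readable one at a time as the noise decreases. Appendices B and C give the full proof.

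The gain governs the finite-sample loop. For a fixed $i$ and $z>0$, define

$$A_i(z)=1,\qquad A_k(z)=z\sum_{j=k+1}^i\beta_j^{k+1}A_j(z)\quad(0\le k<i).$$

**Theorem 4.2.** *Fix a realizable model with gain $\gamma$.*

*(a) Let $\bar\gamma>\gamma$ and $\delta\in(0,1)$. For $0\le j\le i$ put*

$$\epsilon_j=\sqrt{\frac{\log(2(i+1)/\delta)}{n_j}},\qquad\Delta_{j+1}=\epsilon_j+\bar\gamma\sum_{k=1}^j\beta_j^k\Delta_k.$$

*If $\max_j\Delta_j\le c$, then with probability at least $1-\delta$ we have $TV(p_{\theta_j},p_0)\le C\Delta_j$ for all $j\le i+1$. In particular,*

$$TV(p_{\theta_{i+1}},p_0)\le C\sum_{k=0}^iA_k(\bar\gamma)\,\epsilon_k.$$

*(b) Suppose that $m=1$, $G>0$ and $n_k=n$ for all $k$. For every fixed $i$ and every choice of mixing coefficients,*

$$\liminf_{n\to\infty}\ \mathbb P\bigg(TV(p_{\theta_{i+1}},p_0)\ge\frac c{\sqrt n}\Big(\sum_{k=0}^iA_k(\gamma)^2\Big)^{1/2}\bigg)\ge\frac12.$$

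**Remark 4.3. Comparison with Earlier Bounds.** The coefficients in Theorem 4.1 of Fu et al. are $A_k(1)$. When only the real score is representable, each synthetic weight must be multiplied by up to $\gamma_a$, and no smaller factor is valid for all models. Our examples do not contradict their theorem, whose hypotheses constrain every $p_i$. They show that those hypotheses cannot be reduced to representability of $p_0$. Similarly, Khelifa et al. (2026a) discount past errors geometrically but take the score errors as inputs. In our examples the loop itself makes those errors grow.

### 4.2. Full Synthetic Data Cycle: Collapse in Logarithmically Many Generations

A gain above one drives sampling noise up to constant size. We state the result for every real fraction, for use in Section 4.4.

**Theorem 4.4.** *Fix a realizable model and a real fraction $\alpha\ge0$ with $(1-\alpha)\gamma>1$. Then*

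$$\lim_{n\to\infty}\mathbb P\Big(\max_{j\le C\log n}TV(p_{\theta_j},p_0)\ge c\Big)=1.\tag{4}$$

**Remark 4.5. Exponential Sample Growth.** If $a>0$, Theorem 4.1 provides a model with $\gamma>1$. Its first generation has error $O_{\mathbb P}(n^{-1/2})$. Yet for large $n$, its full synthetic cycle can stay accurate for $i$ generations with constant probability only if $n\ge e^{i/C}$. Quartic sample growth, or any polynomial growth, is insufficient.

### 4.3. Balanced Data Cycle: Polynomial Error Growth

**Corollary 4.6.** *Let $\lambda$ have exponent $a$, and let $\eta>0$. In the balanced cycle, every realizable model satisfies, with probability at least $1-\delta$,*

$$TV(p_{\theta_{i+1}},p_0)\le C(i+1)^{\frac{a^2}{1-a^2}+\eta}\sqrt{\frac{\log(2(i+1)/\delta)}n}.$$

*Conversely, there is a realizable model such that, for every $i\ge1$,*

$$\liminf_{n\to\infty}\mathbb P\Big(TV(p_{\theta_{i+1}},p_0)\ge c\,i^{\frac{a^2}{1-a^2}-\eta}\,n^{-1/2}\Big)\ge\frac12.$$

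### 4.4. Phase Transition in the Fraction of Real Data

**Corollary 4.7.** *Let $\lambda$ have exponent $a$, and let the real fraction be $\alpha$.*

*(a) If $\alpha>a^2$, every realizable model satisfies, with probability at least $1-\delta$,*

$$\max_{j\le i+1}TV(p_{\theta_j},p_0)\le C\sqrt{\frac{\log(2(i+1)/\delta)}n}.$$

*(b) If $\alpha<a^2$, then (4) holds for some realizable model with one feature and a smooth compactly supported real density.*

**Remark 4.8. Common Objectives.** Kingma and Gao (2023) computed the weightings induced by the standard objectives. For schedules without offsets and for the sampler (2), the worst-case thresholds are as follows. The last row is proved in Appendix F.

| Objective | $\lambda(t)$ | Critical real fraction |
|---|---|---|
| Likelihood weighting (Song et al., 2021) | $1$ | $0$ |
| Flow matching, straight paths and uniform time | $r_t^{1/2}$ | $1/4$ |
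| $v$-prediction, cosine schedule | $r_t^{1/2}$ | $1/4$ |
| Noise prediction, cosine schedule | $r_t^{1/2}/(1+r_t)$ | $1/4$ |
| Noise prediction, uniform $t$ | $\sigma_t^2$ | $1$ |

For the three middle rows, any fixed ratio below three synthetic samples per real sample is safe. At any larger ratio, some model collapses however large the datasets are.

## 5. Theoretical Results for One-Hidden-Layer ReLU Networks

The extremal models of Theorem 4.1 are high-dimensional. Much of the effect is already present in dimension one. Let $p_0=\mathcal N(0,1)$, so that $s^\star=-x$ and the sampler starts from the usual Gaussian prior. As in Fu et al., take the network

$$s(x,t)=\frac1{m_i}\sum_{j=1}^{m_i}a_j\,\mathrm{ReLU}\big(w_jx+u_j\mathsf e(t)\big)$$

with time embedding $\mathsf e$ and width $m_i\asymp n$. Draw $(w_j,u_j)$ uniformly from $\{(1,0),(-1,0),(0,1)\}$. Train the normalized weights $a_j/\sqrt{m_i}$ by gradient flow for a time of order $\sqrt n$, starting from bounded $a_j$.

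**Theorem 5.1.** *Let $\lambda$ be positive and continuous on $(0,\infty)$ and bounded near $0$, with $\int_0^\infty\lambda\,dt=\infty$. Put*

$$\nu(dt)=2e^{-2t}dt,\qquad\kappa=\Big(\int\lambda\,d\nu\int\lambda^{-1}d\nu\Big)^{1/2}\in[1,\infty].$$

*If $0\le\alpha<1-2/(1+\kappa)$, there is a bounded embedding $\mathsf e$ such that, for every sufficiently large $T$, the loop with real fraction $\alpha$ satisfies (4).*

**Remark 5.2. Size of the Effect.** By Cauchy–Schwarz, $\kappa>1$ unless $\lambda$ is constant. For $\lambda=r_t^a$ we have $\kappa=\pi a/\sin\pi a$. At $a=1/2$ this gives collapse for $\alpha<(\pi-2)/(\pi+2)\approx0.222$, close to the universal threshold $0.25$. For $\lambda=\sigma_t^2$ we have $\kappa=\infty$, so every $\alpha<1$ can fail. As a check on the constants, (3) implies $\pi a/\sin\pi a\le(1+a^2)/(1-a^2)$, which is the inequality of Redheffer (1969).

**Remark 5.3. The Mechanism.** Consider the model $s_\theta=-x+\theta\,\mathsf e(t)$. Trained on a sample with mean $\bar x$, it generates exactly $\mathcal N(G\bar x,1)$, where

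$$G=2\int_0^T\mathsf e(t)e^{-t}dt\cdot\frac{\int_0^T\lambda(t)\mathsf e(t)e^{-t}dt}{\int_0^T\lambda(t)\mathsf e(t)^2dt}.$$

The fit can overshoot at times that the loss discounts, while the sampler uses those times in full. For $\lambda=\sigma_t^2$ and $\mathsf e(t)=e^{-2t}$, one finds $G\to16/15$ as $T\to\infty$.

## 6. Conclusion

When a score network is only known to represent the real data, the loss weighting decides how much real data a self-consuming loop needs. For weightings of exponent $a$, the optimal growth factor is $1/(1-a^2)$ and the critical real fraction is $a^2$.

These two quantities are universal, but the constants in our TV bounds, including the collapse level in (4), depend on the model. The threshold is a worst-case statement about finitely many fixed features and exact SDE sampling. We do not treat feature learning, feature spaces that grow with $n$, or the boundary case $\alpha=a^2$.

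## A. Auxiliary Lemmas

This section linearizes one generation of the loop. Expectations refer to $X_0\sim p_0$ unless a subscript says otherwise.

Let $\mathcal V$ be the Hilbert space of pairs $v=(u,w)$, consisting of a vector field and a function, with

$$\|v\|^2=2\int_0^T\mathbb E|u(X_t,t)|^2dt+\mathbb E\,w(X_T)^2.$$

A field $u$ is identified with $(u,0)$. A function $\mu$ of time acts by $\mu v=(\mu(t)u,\mu(T)w)$. For positive $\mu$, write $\|v\|_\mu=\|\mu^{1/2}v\|\in[0,\infty]$. For $f\in L^2(p_0)$ define

$$f_t(y)=\mathbb E[f(X_0)\mid X_t=y],\qquad Jf=(\nabla f_t,f_T),$$

$$S_rf=\mathbb E\big[\,\mathbb E[f(X_0)\mid X_0+\sqrt rZ]\ \big|\ X_0\big].$$

We use the time-reversal theorem (Haussmann and Pardoux, 1986) in the following form. The process $Y_\tau=X_{T-\tau}$ solves (2) with $\theta=0$ on $[0,T)$, for a Brownian motion $\bar W$ in the filtration of $Y$.

**Lemma A.1.** *The map $J:L^2(p_0)\to\mathcal V$ is an isometry, and $J^*\mathbf 1_{[t,T]}J=S_{r_t}$ for $0\le t\le T$.*

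*Proof.* The function $f_t(y)$ is smooth for $t>0$. By the Markov property, $f_{T-\tau}(Y_\tau)$ is a martingale. It converges in $L^2$ to $f(X_0)$ as $\tau\uparrow T$, because the path on $(0,T]$ determines $X_0$. Itô's formula gives

$$f(X_0)=f_T(X_T)+\sqrt2\int_0^T\nabla f_{T-\tau}(Y_\tau)\cdot d\bar W_\tau.\tag{5}$$

By the Itô isometry, $\|\mathbf 1_{[t,T]}Jf\|^2=\mathbb Ef_t(X_t)^2=\langle f,S_{r_t}f\rangle$. At $t=0$ this equals $\|f\|^2$. ∎

**Lemma A.2.** *Put $\psi_j=J^*\phi_j$ and $H=\mathbb Eh$.*

*(i) We have $b_j=J^*(\lambda\phi_j)$, $\mathbb Eb=0$ and $H_{jk}=\langle\phi_j,\lambda\phi_k\rangle$. In particular, $H$ is positive definite.*

*(ii) For small $\theta$, $\|dp_\theta/dp_0-1-\theta\cdot\psi\|_{L^2(p_0)}\le C|\theta|^2$.*

*(iii) For small $\theta$ and all $q\ge1$, the $L^q(p_\theta)$ norms of $b$ and $h$ are at most $Cq$.*

*Consequently, $G=H^{-1}\mathbb E[b\psi^\top]$.*

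*Proof.* Expanding (1) gives $h_{jk}(x)=2\int\lambda\,\mathbb E[\phi_j\cdot\phi_k\mid X_0=x]\,dt$ and

$$b_j(x)=2\int_0^T\lambda\,\mathbb E\big[\phi_j\cdot(\nabla\log p_{t|0}-s^\star)\mid X_0=x\big]dt.$$

Here $\nabla\log p_{t|0}=-Z/\sigma_t$ and $s^\star=-\mathbb E[Z\mid X_t]/\sigma_t$. The features have linear growth, $X_t$ is sub-Gaussian uniformly in $t$, and $\int_0^T\sigma_t^{-1}dt<\infty$. The Minkowski and Hölder inequalities therefore give (iii) at $\theta=0$.

Differentiating Bayes' formula gives

$$\nabla f_t(X_t)=\mathbb E\big[f(X_0)(\nabla\log p_{t|0}-s^\star)\mid X_t\big].$$

Thus $\mathbb E[fb_j]=\langle Jf,\lambda\phi_j\rangle$. Taking $f=1$ gives $\mathbb Eb=0$, and (i) follows.

For (ii), let $M_j=\sqrt2\int_0^T\phi_j(Y_\tau,T-\tau)\cdot d\bar W_\tau$, with quadratic covariation matrix $[M]$. We have $\operatorname{tr}[M]\le C\int_0^T(1+|X_t|^2)dt$, which has a finite exponential moment by Jensen's inequality. So does $\Xi=|M|+\operatorname{tr}[M]$, because $\mathbb Ee^{\theta\cdot M}\le(\mathbb Ee^{2\theta^\top[M]\theta})^{1/2}$.

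For small $\theta$, Novikov's condition holds. The drift in (2) is locally Lipschitz before time $T$, so solutions are unique, and Girsanov's theorem gives

$$\frac{dp_\theta}{dp_0}=\mathbb E[\mathcal E_\theta\mid X_0],\qquad\mathcal E_\theta=\exp\big(\theta\cdot M-\tfrac12\theta^\top[M]\theta\big).$$

Moreover $|\mathcal E_\theta-1-\theta\cdot M|\le|\theta|^2(\Xi+\Xi^2e^{|\theta|\Xi})$. By (5), $\mathbb E[M_jf(X_0)]=\langle\phi_j,Jf\rangle$, so $\mathbb E[M_j\mid X_0]=\psi_j$. This proves (ii), and (iii) follows by Cauchy–Schwarz.

Finally, the population minimizer is $(\mathbb E_{p_\theta}h)^{-1}\mathbb E_{p_\theta}b=H^{-1}\mathbb E[b\psi^\top]\theta+O(|\theta|^2)$. ∎

Gaussian integration by parts in the formula for $b_j$ also gives, for every feature $\phi$ and weighting $\mu$,

$$J^*(\mu\phi)(x)=-2\int_0^T\mu(t)\,\mathbb E\big[\operatorname{div}\phi+\phi\cdot s^\star\mid X_0=x\big]dt.\tag{6}$$

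**Lemma A.3.** *There are $\rho_0,C>0$ with the following property. Suppose that $|\theta_k|\le\rho\le\rho_0$ for all $k\le i$, and that $\epsilon=\sqrt{\log(2/\delta)/n_i}\le\rho_0$. Given the past, with probability at least $1-\delta$,*

$$\Big|\theta_{i+1}-G\sum_k\beta_i^k\theta_k\Big|\le C\Big(\rho\sum_k\beta_i^k|\theta_k|+\epsilon\Big),\tag{7}$$

$$|\theta_{i+1}|\le C\big(TV(p_i,p_0)^{1/2}+\epsilon\big).\tag{8}$$

*Moreover, if $n_k=n\to\infty$, then $(\sqrt n\,\theta_j)_j$ converges in finite-dimensional distributions to the solution of*

$$\vartheta_{j+1}=G\sum_{k=1}^j\beta_j^k\vartheta_k+\xi_j,\tag{9}$$

*where $\xi_0,\xi_1,\dots$ are independent centered Gaussians with the covariance of $H^{-1}b(X_0)$.*

*Proof.* Let $\hat b,\hat h$ be the empirical means, and put $D=\sum_k\beta_i^k|\theta_k|$. By Lemma A.2(iii) and Bernstein's inequality, both means are within $C\epsilon$ of their expectations under $p_i$, with probability at least $1-\delta$. By Lemma A.2(ii),

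$$\mathbb E_{p_i}b=HG\sum_k\beta_i^k\theta_k+O(\rho D),\qquad\mathbb E_{p_i}h=H+O(D).$$

For small $\rho_0$ we get $\hat h\succeq H/2$ and $\hat h^{-1}=H^{-1}+O(\rho+\epsilon)$. Since $\theta_{i+1}=\hat h^{-1}\hat b+O(1/n_i)$, this proves (7).

With $L=dp_i/dp_0$, two applications of Cauchy–Schwarz give

$$|\mathbb E_{p_i}b|=|\mathbb E(L-1)b|\le\|L-1\|_1^{1/2}\|L-1\|_2^{1/2}\|b\|_4,$$

which proves (8).

For (9), argue by induction. If the earlier parameters are $O_{\mathbb P}(n^{-1/2})$, the same expansions give

$$\sqrt n\,\theta_{j+1}=G\sum_k\beta_j^k\sqrt n\,\theta_k+H^{-1}\sqrt n\,(\hat b-\mathbb E_{p_j}b)+o_{\mathbb P}(1).$$

Under $p_j$, the covariance of $b$ tends to $\mathbb Ebb^\top$ and its third moments stay bounded. Lyapunov's central limit theorem, applied conditionally on the past, completes the step. ∎

## B. Proof of the Upper Bound in Theorem 4.1

This section proves (3). If $a=0$, then $\lambda$ is constant, and (3) holds because $P=JJ^*$ is an orthogonal projection. In the next two lemmas, $0<a<1$.

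**Lemma B.1.** *Let $\mathsf k(x)=ae^{ax/2}+a^{-1}e^{-x/(2a)}$. For a square-integrable Hilbert-valued function $\zeta$ on $\mathbb R$ that vanishes on $x<0$, put*

$$\mathcal Y\zeta(x)=-K\zeta(x)+\int_{-\infty}^x\mathsf k(x-y)\zeta(y)\,dy.$$

*Then*

$$\int_{\mathbb R}\Big\|\mathcal Y\zeta(x)-ae^{ax/2}\int_0^\infty e^{-ay/2}\zeta(y)\,dy\Big\|^2dx=K^2\int_0^\infty\|\zeta\|^2dx,\tag{10}$$

*and, for every $x_0>0$,*

$$\int_0^{x_0}e^{-x}\|\mathcal Y\zeta\|^2dx\le K^2\int_0^{x_0}e^{-x}\|\zeta\|^2dx.\tag{11}$$

*Proof.* Put $D=(1-a^2)/(2a)$ and $w=\omega-1/(4\omega)$. Direct calculation gives

$$F(\omega):=-K+\frac a{\omega-a/2}+\frac{1/a}{\omega+1/(2a)}=-K+\frac{2KD\,\omega}{\omega^2+D\omega-1/4}=K\,\frac{D-w}{D+w}.$$

We have $\operatorname{Re}w=\big(1-1/(4|\omega|^2)\big)\operatorname{Re}\omega$. Hence $|F|=K$ on the line $\operatorname{Re}\omega=0$, and $|F|\le K$ on the line $\operatorname{Re}\omega=1/2$.

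The function inside the norm in (10) is $-K\zeta$ plus the convolution of $\zeta$ with

$$-ae^{ax/2}\mathbf 1_{x<0}+a^{-1}e^{-x/(2a)}\mathbf 1_{x>0}.$$

Its Fourier multiplier is $F(\mathrm i\xi)$, so Plancherel's theorem gives (10).

The map $e^{-x/2}\zeta\mapsto e^{-x/2}\mathcal Y\zeta$ has multiplier $F(1/2+\mathrm i\xi)$, since $e^{-x/2}\mathsf k(x)$ is integrable on $x>0$. Its norm is therefore at most $K$. Apply this to $\zeta\mathbf 1_{[0,x_0]}$. The truncation does not change $\mathcal Y\zeta$ on $[0,x_0]$, so (11) follows. ∎

**Lemma B.2.** *Let $\lambda\in\mathcal W_a$ and $B=J^*\lambda J$. For every $g\in L^2(p_0)$,*

$$\|JBg\|_{1/\lambda}^2\le K^2\langle g,Bg\rangle.$$

*Proof.* By homogeneity assume $\lambda(T)=1$. For $x\ge0$, let

$$t(x)=\inf\{t:\lambda(t)\ge e^{-ax}\},\qquad r(x)=r_{t(x)}.$$

The set $\mathcal I=\{x\ge0:r(x)>0\}$ is empty or an interval starting at $0$. On it, $\lambda(t(x))=e^{-ax}$. Since $\lambda/r_t^a$ is nonincreasing in $t$, the function $e^xr(x)$ is nonincreasing. So is $e^xr(x)^k$ for every $k\ge1$.

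We have the decompositions

$$\lambda(t)=\int_0^\infty ae^{-ax}\mathbf 1_{t\ge t(x)}\,dx,\qquad\frac1{\lambda(t)}=1+\int_0^\infty ae^{ax}\mathbf 1_{t<t(x)}\,dx.$$

Put $f=Bg$. Work in $L^2(X_0,Z)$, and let $\mathcal F_r$ be the closed subspace of functions of $X_0+\sqrt rZ$. Then $\langle f,(I-S_r)f\rangle=\operatorname{dist}(f,\mathcal F_r)^2$. Lemma A.1 gives $B=\int_0^\infty ae^{-ax}S_{r(x)}dx$ and

$$\frac1a\|Jf\|_{1/\lambda}^2=\int_{-\infty}^0e^{ax}\|f\|^2dx+\int_{\mathcal I}\operatorname{dist}\big(e^{ax/2}f,\mathcal F_{r(x)}\big)^2dx.\tag{12}$$

We bound these distances by explicit estimators. Define

$$\zeta(x)=e^{-ax/2}\,\mathbb E\big[g(X_0)\mid X_0+\sqrt{r(x)}Z\big]\quad(x\ge0),$$

and $\zeta(x)=0$ for $x<0$. Let $\zeta=\sum_{k\ge0}\zeta_k$ be its orthogonal decomposition by Hermite degree in $Z$. Then $\zeta_0(x)=e^{-ax/2}S_{r(x)}g$, so

$$a\int_0^\infty e^{-ay/2}\zeta_0(y)\,dy=f,\qquad a\int_0^\infty\|\zeta\|^2dx=\langle g,Bg\rangle.\tag{13}$$

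For $0\le\varrho\le1$, the Mehler operator $U_\varrho$ replaces $Z$ by $\varrho Z+\sqrt{1-\varrho^2}Z'$ and averages over an independent copy $Z'$. It multiplies Hermite degree $k$ by $\varrho^k$, and it maps $\mathcal F_r$ into $\mathcal F_{\varrho^2r}$. Therefore, for $x\in\mathcal I$,

$$-K\zeta(x)+\int_0^x\mathsf k(x-y)\,U_{\sqrt{r(x)/r(y)}}\,\zeta(y)\,dy\ \in\ \mathcal F_{r(x)}.$$

The degree-$k$ component of this element is $r(x)^{k/2}\,\mathcal Y(r^{-k/2}\zeta_k)(x)$. Since $f$ has degree zero and $\mathcal Y\zeta_0=0$ on $x<0$, the right side of (12) is at most

$$\int_{\mathbb R}\|e^{ax/2}f-\mathcal Y\zeta_0\|^2dx+\sum_{k\ge1}\int_{\mathcal I}r^k\,\big\|\mathcal Y(r^{-k/2}\zeta_k)\big\|^2dx.$$

By (10) and (13), the first term equals $K^2\int\|\zeta_0\|^2$.

For $k\ge1$, write $r(x)^k=e^{-x}\int_0^\infty\mathbf 1\{e^xr(x)^k>l\}\,dl$. Each level set is a subinterval of $\mathcal I$ starting at $0$, and $r^{-k/2}$ is bounded on its compact subintervals. Apply (11) on these subintervals, pass to the monotone limit, and integrate over $l$. This bounds the $k$-th term by $K^2\int\|\zeta_k\|^2$. Summing over $k$ and using (13) proves the lemma. ∎

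*Proof of (3).* Call a positive continuous function $\mu$ on $(0,T]$ *good* if $\|Pv\|_\mu\le K\|v\|_\mu$ for all $v\in\mathcal V$.

Let $\lambda\in\mathcal W_a$ and $g=J^*v$. Lemma B.2 gives

$$\|Pv\|_\lambda^2=\langle g,Bg\rangle=\langle v,JBg\rangle\le\|v\|_\lambda\|JBg\|_{1/\lambda}\le K\|v\|_\lambda\|Pv\|_\lambda.$$

So every member of $\mathcal W_a$ is good. Sums of good functions are good, by adding the squared inequalities.

Reciprocals of good functions are also good. Indeed, if $\mu$ is good and $\|w\|_\mu\le1$, then $\langle Pv,w\rangle=\langle v,Pw\rangle\le K\|v\|_{1/\mu}$. The supremum of the left side over such $w\in\mathcal V$ is $\|Pv\|_{1/\mu}$.

Hence every weighting of exponent $a$ is good. ∎

*Proof that $\gamma\le\gamma_a$.* Let $\Phi\theta=\sum_j\theta^j\phi_j$ and $\Pi=\Phi H^{-1}\Phi^*\lambda$. The map $\Pi$ is the orthogonal projection onto the features for the norm $\|\cdot\|_\lambda$, so $2\Pi-I$ preserves this norm. By Lemma A.2, $\Phi G=\Pi P\Phi$.

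Complexify, and suppose that $G\theta=z\theta$ with $z\ne0$ and $\theta\ne0$. Then $u=P\Phi\theta$ satisfies $\Pi u=z\Phi\theta\ne0$. Thus $u\neq0$ and $P\Pi u=zu$, which gives

$$(2z-1)u=P(2\Pi-I)u.$$

By (3), $|2z-1|\le K$. Hence $|z|\le(1+K)/2=\gamma_a$. ∎

## C. Proof of the Lower Bound in Theorem 4.1

This section constructs models whose gain approaches $\gamma_a$. For a single feature $\phi$, Lemma A.2 gives

$$G=\frac{\langle J^*\phi,J^*\lambda\phi\rangle}{\langle\phi,\lambda\phi\rangle}.\tag{14}$$

We first make (14) large for a field $\phi\in\mathcal V$, and impose regularity at the end.

**Step 1: Reduction to the operators $S_r$.** Fix $R>1$, a data distribution, and $f,g\in L^2(p_0)$. Put

$$Q_c=S_1-R^cS_R+\int_1^Rc\,r^{c-1}S_r\,dr,$$

$$\Gamma=\frac{\langle Q_0f+Q_{-a}g,\ Q_af+Q_0g\rangle}{\langle f,Q_af\rangle+2\langle f,Q_0g\rangle+\langle g,Q_{-a}g\rangle}.$$

Multiply the data by $\sqrt\varepsilon$, where $\varepsilon R<r_T$, and regard $f,g$ as functions of the scaled data. The scaled data at noise level $\varepsilon r$ have the operator $S_r$ of the original data. Let $\tilde r=r_t/\varepsilon$, and let $\chi$ be the indicator of $1\le\tilde r\le R$. Lemma A.1 gives $J^*\chi\tilde r^cJ=Q_c$. Take

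$$\phi=\chi\,(Jf+\tilde r^{-a}Jg).$$

If $\lambda=\tilde r^a$, then (14) equals $\Gamma$. For a general weighting of exponent $a$, a constant multiple of $\lambda$ differs from $\tilde r^a$ by $o(1)$ as $\varepsilon\to0$, uniformly on the support of $\chi$. Also $\|\phi\|$ does not depend on $\varepsilon$. Thus (14) tends to $\Gamma$, and it suffices to make $\Gamma$ approach $\gamma_a$.

**Step 2: An extremal family of operators.** On $L^2(0,R)$, define for $1\le r\le R$

$$\mathsf S_rv=v\,\mathbf 1_{(r,R)}+\tfrac12\bar v(r)\,\mathbf 1_{(0,r)},\qquad\bar v(r)=\frac1r\int_0^rv.$$

We compute $\Gamma$ with $\mathsf S_r$ in place of $S_r$. If $v$ is supported on $[1,R]$, then

$$Q_cv(y)=y^cv(y)+\frac c2\int_{\max(y,1)}^Rr^{c-1}\bar v(r)\,dr-\frac12R^c\bar v(R).$$

Let $v_\pm(y)=y^{(-1\pm a)/2}\mathbf 1_{[1,R]}(y)$. Then $\bar v_\pm(r)=\frac2{1\pm a}\big(r^{(-1\pm a)/2}-r^{-1}\big)$. Put $\mathrm{err}(y)=y^{-(1-a)/2}+(y/R)^{(1-a)/2}$. Integration gives, on $(1,R)$,

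$$Q_0v_\pm=v_\pm\big(1+O(\mathrm{err})\big),$$

$$Q_av_-=\frac{1+a^2}{(1-a)^2}\,v_+\big(1+O(\mathrm{err})\big),\qquad Q_{-a}v_+=\frac{1+a^2}{(1+a)^2}\,v_-\big(1+O(\mathrm{err})\big).$$

On $(0,1)$ all four functions are $O(1)$. The implied constants depend only on $a$.

Take $f=v_-$ and $g=\tau v_+$, where $\tau=(1+a)/(1-a)$. To leading order, $Q_af=Kg$ and $Q_{-a}g=Kf$. Since $v_+v_-=1/y$ and $\int_1^R\mathrm{err}(y)\,dy/y=O(1)$,

$$\Gamma=\frac{\tau(1+K)^2\log R+O(1)}{2\tau(1+K)\log R+O(1)}\ \longrightarrow\ \frac{1+K}2=\gamma_a\qquad(R\to\infty).$$

**Step 3: Realizing these operators by a data distribution.** Fix $R$. Partition $[0,R]$ into $D$ cells with midpoints $z_j\ne1$. Let $\mathsf B$ be a standard Brownian motion, with increment $\xi_j$ over cell $j$. Let $\omega_1,\dots,\omega_D$ be independent uniform keys in $\{1,\dots,N\}$, independent of $\mathsf B$. With $\mathbf e_l$ the standard basis of $\mathbb R^N$ and $L>0$, define

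$$X_0=\Big(\mathsf B(R),\ \big(\sqrt{2z_j\log N}\,\mathbf e_{\omega_j},\ L\xi_j\,\mathbf e_{\omega_j}\big)_{j\le D}\Big)\in\mathbb R^{1+2ND}.$$

The first half of each block is a classical orthogonal code for the key. The second half stores the increment at the position named by the key. The vector $X_0$ is sub-Gaussian and determines every $\xi_j$. Hence $\mathsf I(v)=\int v\,d\mathsf B$ is an isometry from step functions on the partition into $L^2(p_0)$.

Fix $r\in[1,R]$ that is not a midpoint, and observe $Y=X_0+\sqrt rZ$. Call block $j$ *visible* if $z_j>r$, and *hidden* otherwise. Let $N\to\infty$. The largest of $N-1$ noise coordinates is $(1+o_{\mathbb P}(1))\sqrt{2r\log N}$. In a visible block, the largest coordinate of the first half therefore identifies the key with probability tending to one.

Consider a hidden block, with observed halves $U,U'$. The posterior weights of the key given $U$ are $w_l\propto\exp(\sqrt{2z_j\log N}\,U_l/r)$. Since $\max_lU_l-U_{\omega_j}\to\infty$ in probability,

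$$\mathbb E\sum_lw_l^2=\mathbb E\,w_{\omega_j}\to0.$$

Given $U$ and $\xi_j$, the density of $U'$ relative to $\mathcal N(0,rI)$ is

$$\sum_lw_l\exp\big(L\xi_jU'_l/r-L^2\xi_j^2/(2r)\big).$$

Its variance under $\mathcal N(0,rI)$ is $(e^{L^2\xi_j^2/r}-1)\sum_lw_l^2$, which tends to zero in probability. The blocks are independent given the increments, and $U$ is independent of the increments. Thus, up to $o(1)$ in total variation, the hidden observations are independent of the increments, the visible keys and all other observations.

Now fix a step function $v$. Let $\hat{\mathsf I}$ be the conditional mean of $\mathsf I(v)$ given

$$\mathsf B(R)+\sqrt rZ_0\qquad\text{and}\qquad L\xi_j+\sqrt rZ_j\quad(j\text{ visible}),$$

where the latter are the coordinates of $Y$ at the true keys. This Gaussian experiment does not depend on $N$. So $\mathbb E[\hat{\mathsf I}\mid X_0]=\mathsf I(\mathsf S_r^Lv)$ for a linear contraction $\mathsf S_r^L$ that is also independent of $N$.

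The centered Gaussian $\mathsf I(v)-\hat{\mathsf I}$ is independent of the first coordinate of $Y$ and of the visible blocks. By the preceding total variation estimate, its conditional mean given $Y$ tends to zero in $L^1$. Its fourth moment is fixed, so the convergence also holds in $L^2$.

Next, $\hat{\mathsf I}$ agrees with a function of $Y$ with probability tending to one, by decoding the visible keys. Truncating that function at a large level shows that $\hat{\mathsf I}-\mathbb E[\hat{\mathsf I}\mid Y]\to0$ in $L^2$. Hence $\mathbb E[\mathsf I(v)\mid Y]-\hat{\mathsf I}\to0$ in $L^2$. Conditioning on $X_0$ gives

$$\big\|S_r\mathsf I(v)-\mathsf I(\mathsf S_r^Lv)\big\|_{L^2(p_0)}\to0.$$

Now let $L\to\infty$. The visible increments become known exactly. If the hidden cells cover $(0,y)$, the remaining observation is $\mathsf B(y)+\sqrt rZ_0$. Gaussian conditioning gives

$$\mathsf S_r^Lv\ \longrightarrow\ v\,\mathbf 1_{(y,R)}+\frac{\int_0^yv}{y+r}\,\mathbf 1_{(0,y)}.$$

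Finally let the mesh tend to zero, and take for $v$ the cell averages of $v_\pm$. Then $y\to r$, and the last expression tends to $\mathsf S_rv_\pm$ in $L^2$.

These limits hold for almost every $r$, including $r=1$ and $r=R$, and all operators involved are contractions. By bounded convergence, the value of $\Gamma$ for our data distribution tends to the value computed in Step 2.

**Step 4: Regularity.** The quotient (14) is continuous in the field $\phi\in\mathcal V\setminus\{0\}$. We may therefore take $\phi$ smooth with compact support in $\mathbb R^d\times(0,T)$.

Keep this $\phi$ fixed, and approximate $p_0$ weakly by smooth compactly supported densities. Then $p_{0,t}$ and its gradient converge uniformly on the support of $\phi$, and so does $s^\star$. By (6), $b$ and $\psi$ converge uniformly to bounded continuous functions. The function $h$ is fixed, bounded and continuous. Hence $G=\mathbb E[b\psi]/\mathbb Eh$ converges, which completes the proof of Theorem 4.1. ∎

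## D. Proofs of Theorems 4.2 and 4.4

*Proof of Theorem 4.2.* (a) Choose a norm with $|G\theta|_*\le\frac12(\gamma+\bar\gamma)|\theta|_*$. For small enough $\rho$, inequality (7) implies

$$|\theta_{j+1}|_*\le\bar\gamma\sum_k\beta_j^k|\theta_k|_*+C'\epsilon_j,$$

with conditional failure probability at most $\delta/(i+1)$. By induction, $|\theta_j|_*\le C'\Delta_j$. The condition $\max_j\Delta_j\le c$ keeps the hypotheses of Lemma A.3 valid at every step. Lemma A.2(ii) gives $TV(p_\theta,p_0)\le C|\theta|$. Unrolling the recursion gives $\Delta_{i+1}=\sum_kA_k(\bar\gamma)\epsilon_k$.

(b) Since $G\ne0$, neither $b$ nor $\psi$ vanishes. By (9), $\sqrt n\,\theta_{i+1}$ converges in law to $\sum_kA_k(\gamma)\xi_k$, where the $\xi_k$ are independent centered Gaussians with the same positive variance. Lemma A.2(ii) gives $TV(p_\theta,p_0)=\frac12|\theta|\,\|\psi\|_1+O(\theta^2)$, and the claim follows. ∎

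*Proof of Theorem 4.4.* Let $G'=(1-\alpha)G$. Write $\theta=u(\theta)+v(\theta)$, where $u$ is the spectral projection onto the eigenvalues of $G'$ of largest modulus. There are $1<\mu_2<\mu_1$ and norms on the two invariant subspaces with $|G'u|\ge\mu_1|u|$ and $|G'v|\le\mu_2|v|$. Put $V=|u|-|v|$ and $\mu=(\mu_1+\mu_2)/2$. Then

$$V(G'\theta)\ge\mu V(\theta)+\tfrac12(\mu_1-\mu_2)(|u|+|v|).$$

Fix $\rho$ so small that the last term absorbs the error of order $\rho|\theta|$ in (7). On the event of Lemma A.3 we then have

$$V(\theta_{j+1})\ge\mu V(\theta_j)-C_1\epsilon.\tag{15}$$

We first show that sampling noise makes $V$ large on the scale $n^{-1/2}$. In (9), the Gaussian $u(\xi_0)$ is not identically zero. Otherwise $u(H^{-1}b)=0$ almost surely, which would give $u\circ G=0$. Now

$$u(\vartheta_k)=G'^{\,k-1}\sum_{j<k}G'^{-j}u(\xi_j),$$

where inverses are taken on the range of $u$. The sum converges almost surely to a Gaussian with nonzero covariance, which is almost surely nonzero. Also $\mathbb E|v(\vartheta_k)|=O(\mu_2^k)$. Hence $V(\vartheta_k)\to\infty$ in probability.

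Fix $\delta\in(0,1)$ and put

$$L=C_1\sum_{l\ge0}\mu^{-l-1}\sqrt{\log(2^{l+2}/\delta)}.$$

Choose $k$ with $\mathbb P(V(\vartheta_k)>L+1)>1-\delta$. For large $n$, with probability at least $1-2\delta$, we have $\sqrt n\,V(\theta_k)>L+1$ and $|\theta_j|\le\rho$ for all $j\le k$.

Apply Lemma A.3 at step $k+l$ with failure probability $2^{-l-1}\delta$. Do so for $l\le\lceil\log n/\log\mu\rceil$, as long as the parameters have stayed in the ball of radius $\rho$. The corresponding values of $\epsilon$ tend to zero uniformly. With total probability at least $1-3\delta$, iterating (15) gives

$$\sqrt n\,V(\theta_{k+l})\ge\mu^l$$

up to and including the first exit from the ball. For large $n$, this exit must occur before generation $2\log n/\log\mu$.

Let $j+1$ be the exit time. By (8), $\rho<C\big(TV(p_j,p_0)^{1/2}+o(1)\big)$. Hence $TV(p_{\theta_j},p_0)\ge TV(p_j,p_0)\ge c$. Neither $c$ nor $\mu$ depends on $\delta$, so (4) follows. ∎

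## E. Proofs of Corollaries 4.6 and 4.7

In both upper bounds, we may assume the smallness condition of Theorem 4.2(a). If it fails, the claimed bound exceeds one after enlarging $C$. Write $\epsilon$ for the common value of the $\epsilon_j$.

*Proof of Corollary 4.6.* Take $\bar\gamma=\gamma_a+\eta$. The balanced recursion gives $(j+1)\Delta_{j+1}=(j+\bar\gamma)\Delta_j+\epsilon$. Thus $\Delta_j+\epsilon/(\bar\gamma-1)$ is multiplied by $(j+\bar\gamma)/(j+1)$ at step $j$, and $\Delta_j\le Cj^{\bar\gamma-1}\epsilon$. Since $\gamma_a-1=a^2/(1-a^2)$, this is the upper bound.

For the lower bound, use Theorem 4.1 to choose a one-feature model with $G=\gamma>\max(0,\gamma_a-\eta)$. The same recursion with input only at generation zero gives

$$A_0(\gamma)=\frac\gamma2\prod_{j=2}^i\frac{j+\gamma}{j+1}\ge c\,i^{\gamma-1}.$$

Now apply Theorem 4.2(b). ∎

*Proof of Corollary 4.7.* If $\alpha>a^2$, choose $\bar\gamma>\gamma_a$ with $(1-\alpha)\bar\gamma<1$. Then $\Delta_j\le\epsilon/(1-(1-\alpha)\bar\gamma)$, and Theorem 4.2(a) applies. If $\alpha<a^2$, then $(1-\alpha)\gamma_a>1$. Theorem 4.1 provides a model of the stated form with $(1-\alpha)\gamma>1$, and Theorem 4.4 applies. ∎

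## F. Proof of Theorem 5.1

Fix $0<t_0<t_1$. Put $\mu_j=\int_{t_0}^{t_1}\lambda^j\,d\nu$ for $j\in\{-1,0,1\}$, and let $q=\sqrt{\mu_1/\mu_{-1}}$. Define the bounded nonnegative embedding

$$\mathsf e(t)=e^{-t}\big(1+q/\lambda(t)\big)\mathbf 1_{[t_0,t_1]}(t).$$

If all three neuron types are present, the network spans $\phi_1=\mathsf e(t)$, $\phi_2=|x|$ and $\phi_3=x$. This span contains $s^\star=-x$, so the model is realizable. Write $\mathsf C=\mathbb E[b\psi^\top]$, so that $G=H^{-1}\mathsf C$, and let $T\ge t_1$.

**The time feature.** By (6), $\psi_1(x)=(\mu_0+q\mu_{-1})x$ and $b_1(x)=(\mu_1+q\mu_0)x$. Also $H_{11}=\mu_1+2q\mu_0+q^2\mu_{-1}=2(\mu_1+q\mu_0)$. Therefore

$$\gamma_1:=\frac{\mathsf C_{11}}{H_{11}}=\frac{\mu_0+\sqrt{\mu_1\mu_{-1}}}2.$$

As $t_0\to0$ and $t_1\to\infty$, this tends to $(1+\kappa)/2$. Fix $t_0,t_1$ with $(1-\alpha)\gamma_1>1$.

The number $\gamma_1$ is also the gain of the model with the single feature $\phi_1$. For $\lambda=\sigma_t^2$ and $t_1=T$ fixed, it diverges as $t_0\to0$. Together with Theorem 4.4, this proves the last row of the table in Remark 4.8.

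**The other features.** By parity, $\phi_3$ decouples from $\phi_1$ and $\phi_2$ in both $H$ and $\mathsf C$. For $\phi_2$, formula (6) applies the Ornstein–Uhlenbeck semigroup to the mean-zero function $x|x|-\operatorname{sgn}x$. The semigroup contracts mean-zero functions by $e^{-t}$ in $L^2(p_0)$. Hence, as $T\to\infty$,

$$\|\psi_2\|=O(1),\qquad\|b_2\|\le C\int_0^T\lambda e^{-t}dt=o(H_{22}),\qquad H_{22}=2\int_0^T\lambda\,dt\to\infty.$$

The entries $H_{11}$ and $H_{12}$ do not depend on $T$. The block of $G$ on $\phi_1,\phi_2$ is therefore

$$\begin{pmatrix}\gamma_1+o(1)&O(1)\\o(1)&o(1)\end{pmatrix}.$$

Its trace tends to $\gamma_1$ and its determinant tends to zero. So one eigenvalue tends to $\gamma_1$, and $(1-\alpha)\gamma>1$ for all large $T$.

**Gradient flow.** Except with probability $Ce^{-cn}$ per generation, each neuron type makes up at least a quarter of the width. The three aggregated output coefficients follow the gradient flow of the empirical loss, preconditioned by these three proportions. On the event of Lemma A.3, $\hat h\succeq H/2$ and the minimizer is bounded. After time of order $\sqrt n$, the flow is therefore within $Ce^{-c\sqrt n}$ of the minimizer, which is at most $1/n$ for large $n$.

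The proof of Theorem 4.4 uses the training rule only on these events, and only for $O(\log n)$ generations. It therefore applies and gives (4). ∎
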